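\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{assum}{\textit{Assumption}}
\newtheorem{prop}{\textit{Proposition}}
\newtheorem{thm}{\textit{Theorem}}
\newtheorem{coro}{\textit{Corollary}}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{D_{TV}}

\title{Bayesian analysis of ODEs with Gaussian process priors:\\
the step size at which Bayes factors detect the solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of an ODE solver in a Bayesian inverse problem can be judged by the Bayes
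factor of the numerical model against the exact one. Known guarantees ask the global error
$h^p$ of the solver to be below the precision $\eps=\sigma/\sqrt n$ of the data. We ask
whether this is necessary when the unknown is the vector field itself, with a periodic
Gaussian process prior. It is not, and we find the sharp threshold $h^*$ below which the
Bayes factor stays near 1, on average, for every design observed on the solver grid. If
the Fourier coefficients of the prior decay like $\exp(-\rho|k|^\beta)$ with $\beta>1$, then
$h^*=\eps^{(1-(p+1)^{1-\beta})/p+o(1)}$. For the squared exponential kernel this is a gain
of exactly one order. At $\beta=1$ the power law disappears: in dimension $m$,
$h^*\asymp(\log 1/\eps)^{-1-m(p+1)/(2p)}$, and a number of steps polynomial in the time
horizon suffices, even for the Euler scheme. Below the threshold the numerical model gives
the correct predictions, and a deterministic map turns its posterior into the exact one,
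both up to a prescribed error in total variation.
\end{abstract}

KEYWORDS: Inverse Problems; Bayes Factors; Gaussian Process Priors; Backward Error Analysis.

\section{Introduction}\label{sec:intro}

\subsection{Context and issues}

The effect of a numerical solver on Bayesian inference for differential equations has by
now a large literature. There are convergence theorems for the numerical posterior
\citep{CDS2010}, large sample results in which the step size decreases as a power of the
sample size \citep{XMW2010,BG2017}, practical diagnostics \citep{Timonen2022,Creswell2023},
and methods that treat the discretization error as one more unknown
\citep[for a recent example see][]{TM2026}.

\medskip
\citet{CCD2016} proposed to regard the exact and the numerical forward maps as two
statistical models and to compare them by their Bayes factor (BF). They proved that the BF
is $1+O(h^p)$ for a solver of order $p$ and step size $h$. In their examples there is a
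step size $h^*$ below which the two models are equivalent, and they relate it to the size
of the global error relative to the noise level $\sigma$. \citet{CCM2016} made this into a
rule by bounding the expected absolute deviation of the BF from 1 (the EABF). With $n$
observations their bound is of order $n/\sigma$ times the global error, and
\citet{CCDFM2017} extended the approach to unknown functions. For Gaussian noise the
factor $n$ is easily lowered to $\sqrt n$, which gives the requirement
\begin{equation}\label{eq:rule}
h^p\lesssim\eps,\qquad \eps=\sigma/\sqrt n .
\end{equation}
The constant in the global error may, in addition, grow exponentially with the time horizon.

\medskip
These bounds compare the two likelihoods at the same value of the unknown, whereas the BF
compares their integrals. The difference matters when the unknown is the whole vector
field, as in Gaussian process models of dynamics \citep{Heinonen2018}. By backward error
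analysis, a solver applied to a field $F$ follows almost exactly the flow of a modified
field \citep{BenGio1994,HLW2006}. If the modified field is about as plausible a priori as
$F$, the data give no reason to prefer either model. We therefore ask: \emph{how much
solver error can a prior absorb before the Bayes factor notices?}

\medskip
That a flexible field can compensate for the solver is known for neural ODEs.
\citet{Ott2021} observed it in experiments, and \citet{Zhu2022} proved that the fitted
field approximates an inverse modified equation. Those results concern a single fit. The
BF depends on the law of the modified field in a number of dimensions that grows with
$n$. This is a quantitative form of the problem of quasi-invariance of Gaussian measures
under nonlinear maps \citep{Ramer1974,Tzvetkov2015}, and to our knowledge it has not been
studied for solvers. We solve it for a family of priors that includes the squared
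exponential and Cauchy kernels. The former allows $h^{p+1}\approx\eps$ in place of
(\ref{eq:rule}), the latter allows a step that is a negative power of $\log(1/\eps)$, and
neither exponent can be improved (Theorem~\ref{thm:main}).

\subsection{Notation}

Fix $m\ge1$, $\rho>0$ and $\beta\ge1$. The prior on the vector field $F:\R^m\to\R^m$ is
\begin{equation}\label{eq:prior}
F(x)=\sum_{k\in\Z^m}a_k\,\xi_k\,e^{\ii k\cdot x},\qquad a_k=e^{-\omega(k)},\qquad
\omega(k)=\rho|k|_\beta^\beta .
\end{equation}
Here $|\cdot|_\beta$ is the $\ell^\beta$ norm, $\xi_0$ is a standard real Gaussian vector,
and the other $\xi_k=(\xi_k^1,\dots,\xi_k^m)$ are standard complex Gaussian vectors
($\Ex|\xi_k^j|^2=1$). They are independent except that $\xi_{-k}=\bar\xi_k$.

\medskip
Let $X_F(t;x)$ solve $dX/dt=F(X)$, $X(0)=x$, and let $X_F^h(t;x)$ be the output of the
solver with constant step $h$. A \emph{design} consists of initial points $x_i\in\R^m$,
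times $t_i\in h\N\cap[0,T]$ and 1-Lipschitz observation functions $f_i:\R^m\to\R$, for
$i=1,\dots,n$. This covers one or many trajectories, fully or partly observed. Given $F$
the observations are independent, with known $\sigma$ and
$$
y_i\sim\mathcal N\big(f_i(X_F(t_i;x_i)),\sigma^2\big)\quad(\M),\qquad
y_i\sim\mathcal N\big(f_i(X^h_F(t_i;x_i)),\sigma^2\big)\quad(\M_h).
$$
Both models use the prior (\ref{eq:prior}). If $P_\bY$ and $P^h_\bY$ are their marginal
likelihoods, then
$$
\mathrm{EABF}=\frac12\int\left|\frac{P_\bY^h(\by)}{P_\bY(\by)}-1\right|P_\bY(\by)\,d\by
=\TV(P_\bY,P^h_\bY),
$$
where $\TV$ is the total variation distance. Applied to random variables, $\TV$ means the
distance between their laws. We fix a tolerance $\alpha\in(0,1)$, for instance $1/20$, and
study
$$
h^*=\inf\{h>0:\ \mathrm{EABF}>\alpha\text{ for some design}\}.
$$
Throughout, $\Lambda=\log(1/\eps)\ge1$ and
$$
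\kappa=1-(p+1)^{1-\beta},\qquad \gamma=1+\frac{m(p+1)}{2p}.
$$
Positive constants $c,C$ may change from line to line. They depend only on
$m,\rho,\beta,\alpha$ and the solver, and also on $T$ when $T$ is said to be fixed.

\medskip
Section~\ref{sec:solvers} constructs the modified field, and Section~\ref{sec:prior}
measures how far it moves the prior. The two bounds on $h^*$ are proved in
Section~\ref{sec:BF}. Section~\ref{sec:examples} works out two examples and
Section~\ref{sec:discussion} discusses the scope of the results.

\section{ODE solvers from a backward error point of view}\label{sec:solvers}

A Runge--Kutta step of size $h$ for the field $F$ depends only on $W=hF$. We write it as
$x\mapsto x+B(W)(x)$.

\begin{assum}\label{assum}
The solver is an explicit Runge--Kutta method whose order in dimension $m$ is exactly
$p\ge1$. That is, for smooth fields on $\R^m$,
$$
x+B(hF)(x)-X_F(h;x)=h^{p+1}E(F)(x)+O(h^{p+2}),
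$$
and the map $F\mapsto E(F)$ is not identically zero.
\end{assum}

In the Taylor expansion of the step and of the flow, the coefficient of $h^{q+1}$ is a sum
of products of $q+1$ components of $F$ carrying $q$ derivatives in total
\citep[Chapter III]{HLW2006}. Hence, for distinct frequencies $k_0,\dots,k_p$, the
coefficient of $\hat F^{j_0}_{k_0}\cdots\hat F^{j_p}_{k_p}$ in the $j$th component of the
Fourier coefficient $\widehat{E(F)}_{k_0+\dots+k_p}$ is a homogeneous polynomial of degree
$p$ in $(k_0,\dots,k_p)$. If all these polynomials were zero, $E$ would vanish on
trigonometric polynomials, and so on all smooth fields, since trigonometric polynomials
realize every finite jet. We fix indices $j,j_0,\dots,j_p$ for which the polynomial is not
zero, and call it $\chi(k_0,\dots,k_p)$.

\medskip
The classical modified field is a divergent series. We shall have to differentiate it with
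respect to $F$, so we use a version with finitely many frequencies, which converges. For
an integer $K\ge3$, let $V$ be the space of trigonometric polynomials
$\R^m\to\mathbb C^m$ with frequencies $|k|_\infty\le K$, and let $V_\R$ be its real valued
elements. Let $\Pi$ be the Fourier projection onto these frequencies and $\Pi_J$ the
projection onto a set $J$ of frequencies. We write $\|\cdot\|$ for the supremum norm on
$\R^m$, and $u_\eta=u(\cdot-\ii\eta)$ for $\eta\in\R^m$. The Fourier coefficients of
$u_\eta$ are $e^{k\cdot\eta}\hat u_k$, so
\begin{equation}\label{eq:shift}
|\hat u_k|\le e^{-k\cdot\eta}\|u_\eta\| .
\end{equation}

We use three classical facts, applied one coordinate at a time \citep{Zygmund}; $L^s$ norms
refer to the uniform probability on the torus. On trigonometric polynomials of degree $K$,
a partial derivative has norm at most $K$ in every $L^s$, $1\le s\le\infty$ (Bernstein).
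The norm of $\Pi$ is at most $C(\log K)^m$ in $L^\infty$ (Lebesgue), and at most $C_s$ in
$L^s$ for $1<s<\infty$ (M.~Riesz). By the first fact there is a regular grid $\Gamma$ of
$O(K^m)$ points such that
\begin{equation}\label{eq:grid}
\|u\|\le2\max_{x\in\Gamma}|u(x)|,\qquad u\in V .
\end{equation}
A \emph{$q$-term} is an expression formed from $q+1$ factors, each a component of $u$, by
products, $q$ partial derivatives and any number of applications of $\Pi$. Put $r=\rho/2$.

\begin{prop}\label{prop:bea}
There are a constant $C_1$ and maps $E_q:V\to V$, $q\ge p$, preserving $V_\R$, such that
the following hold with $\lambda=C_1K(\log K)^m$.
\begin{enumerate}
\item[(i)] $E_p=\Pi E$. Each component of $E_q(u)$ is a finite linear combination of
$q$-terms, and the combination does not depend on $K$.
\item[(ii)] $\|E_q(u)_\eta\|\le\lambda^q\|u_\eta\|^{q+1}$ for all $u\in V$ and $\eta\in\R^m$.
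\item[(iii)] Let $u\in V_\R$ satisfy $\|u_\eta\|\le L$ for $|\eta|_\infty\le r$, and let
$h\lambda L\le1/2$. Then
\begin{equation}\label{eq:G}
G=u+\sum_{q\ge p}h^qE_q(u)
\end{equation}
satisfies $\|G_\eta\|\le2L$ for the same $\eta$, and for every $x$
$$
|x+B(hu)(x)-X_G(h;x)|\le ChLe^{-rK}.
$$
\end{enumerate}
\end{prop}

\begin{proof}
For $W\in V$ let $A(W)=\sum_{q\ge0}(W\cdot\nabla)^qW/(q+1)!$. Bernstein's inequality gives
$\|(W\cdot\nabla)^qW\|\le q!\,(\sqrt mK\|W\|)^q\|W\|$. So the series converges when
$\sqrt mK\|W\|<1$, and for real $W$ it is the Taylor series in time of $X_W(1;x)-x$. The
same inequality gives $|W(x+b)-W(x)|\le(e^{K|b|_1}-1)\|W\|$ for $b\in\mathbb C^m$, which we
apply to the stages of the solver in turn. It follows that $A$ and $B$ are holomorphic maps
into the continuous periodic functions, with
\begin{equation}\label{eq:AB}
\|A(W)-W\|+\|B(W)-W\|\le CK\|W\|^2\qquad\text{if }K\|W\|\le c .
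\end{equation}
Choose $\mu=CK(\log K)^m$ so large that, for $\|W\|\le1/\mu$, each of $A(W)$, $B(W)$,
$\Pi A(W)$ and $\Pi B(W)$ is within $\mu\|W\|^2$ of $W$.

We solve $\Pi A(Z)=\Pi B(W)$ for $Z\in V$. By Cauchy's estimate, $Q(Z)=\Pi A(Z)-Z$ is
$\frac12$-Lipschitz on the ball $\|Z\|\le1/(8\mu)$. For $\|W\|<1/(16\mu)$ the map
$Z\mapsto\Pi B(W)-Q(Z)$ is therefore a contraction of this ball into itself. Its fixed
point $Z(W)$ is a uniform limit of holomorphic iterates, so it is holomorphic, and it is
real for real $W$. The identity
$$
Z-W=\Pi(B-A)(W)+Q(W)-Q(Z)
$$
shows that $Z-W=O(\|W\|^{p+1})$ as $W\to0$. Since $DQ(0)=0$, it then shows that
$Z-W=\Pi E(W)+O(\|W\|^{p+2})$. Define $E_q(W)$ as the homogeneous part of degree $q+1$ of
$Z(W)$. Comparing degrees in $Z=\Pi B(W)-Q(Z)$ proves (i) by induction on $q$.

Cauchy's estimate gives $\|E_q(W)\|\le(8\mu)^{-1}(16\mu\|W\|)^{q+1}$. This is (ii) for
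$\eta=0$, with $\lambda=32\mu$. Products, derivatives and $\Pi$ commute with the shift
$u\mapsto u_\eta$, so (ii) holds for all $\eta$.

The bound on $G_\eta$ in (iii) follows from (ii). Since $hG=Z(hu)$, the function
$\Delta=A(hG)-B(hu)$ satisfies $\Pi\Delta=0$. The homogeneous parts of $A$ and $B$ also
commute with the shift. Thus $e^{k\cdot\eta}\hat\Delta_k$ is a Fourier coefficient of
$A(hG_\eta)-B(hu_\eta)$, whose norm is at most $6hL$ when $|\eta|_\infty\le r$. Hence
$|\hat\Delta_k|\le6hLe^{-r|k|_1}$, and we sum over $|k|_\infty>K$.
\end{proof}

We now apply this to a draw from the prior. The sum $\sum_k|\hat F_k|e^{r|k|_1}$ has finite
expectation, because $\omega(k)\ge2r|k|_1$ on $\Z^m$. Put
$\alpha_0=\min(\alpha,1-\alpha)/4$ and fix $L\ge1$ such that the event
$$
\mathcal G=\Big\{\sum_k|\hat F_k|e^{r|k|_1}\le L\Big\}
$$
has probability at least $1-\alpha_0$. From now on $u=\Pi F$, unless $u$ is stated to be
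an arbitrary element of $V$, and $G$ is given by (\ref{eq:G}) wherever the series converges.

\begin{prop}\label{prop:traj}
There is a constant $C_2\ge\max(3,1/\rho)$ such that the following holds for
\begin{equation}\label{eq:K}
K=\lceil C_2(\Lambda+T)\rceil .
\end{equation}
On $\mathcal G$, if $h\lambda L\le1/2$, then $G$ is $C$-Lipschitz and $\|F-u\|\le\eps^2$.
Moreover, for all $x$ and all $t\in h\N\cap[0,T]$, each of
$$
|X_F-X_u|,\qquad |X_F^h-X_G|,\qquad |X_{G+F-u}-X_G|
$$
is at most $\eps^2$ at $(t;x)$.
\end{prop}

\begin{proof}
On $\mathcal G$ we have $\|F-u\|\le Le^{-rK}$, and Proposition~\ref{prop:bea}(iii) applies.
The Fourier coefficients of $F$, $u$ and $G$ are at most $2Le^{-r|k|_1}$, so these fields
are $C$-Lipschitz. Gronwall's inequality bounds the first and third differences by
$Ce^{CT-rK}$. Comparing stages gives $\|B(hF)-B(hu)\|\le Ch\|F-u\|$. So one step of the
solver for $F$ differs from $X_G(h;\cdot)$ by at most $Che^{-rK}$. Since $X_G(h;\cdot)$ is
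$e^{Ch}$-Lipschitz, summing over the steps bounds the second difference by $Ce^{CT-rK}$ as
well. None of these constants depends on $K$, and it remains to take $C_2$ large.
\end{proof}

In the rest of the paper $K$ is given by (\ref{eq:K}).

\section{The prior law of the modified field}\label{sec:prior}

\subsection{Tools from Gaussian analysis}

Give $V$ the norm $|u|_H^2=\sum_k|\hat u_k|^2/a_k^2$. Then $u=\Pi F$ is a standard Gaussian
vector in the Euclidean space $V_\R$, whose dimension is $m(2K+1)^m$. Inner products,
gradients, operator norms and Hilbert--Schmidt norms refer to $|\cdot|_H$. For
$v:V_\R\to V_\R$ let $D^*v=\langle u,v(u)\rangle-\operatorname{tr}Dv(u)$ be the Gaussian
divergence.

\medskip
Let $v:V_\R\to V_\R$ and $S:V_\R\to\R$ be polynomials of degree at most $d$. Integration by
parts and the Hermite expansion give \citep[Sections 1.2 and 1.3]{Nualart2006}
\begin{equation}\label{eq:chaos}
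\begin{gathered}
\Ex[S\,D^*v]=\Ex\langle\nabla S,v\rangle,\qquad \Ex(D^*v)^2\le(d+1)\,\Ex|v|_H^2,\\
\Ex\|Dv\|_{HS}^2\le d\,\Ex|v|_H^2,\qquad \Ex\|D^lS\|_{HS}^2\le d^l\,\Ex S^2 .
\end{gathered}
\end{equation}
If $S\ne0$, the inequality of \citet{CW2001} states that, in any dimension,
\begin{equation}\label{eq:CW}
\Pb\big(|S|\le s\,(\Ex S^2)^{1/2}\big)\le C\,d\,s^{1/d},\qquad s>0 .
\end{equation}

Call a monomial $\xi_{l_1}^{i_1}\cdots\xi_{l_d}^{i_d}$ \emph{simple} if the $2d$ vectors
$\pm l_1,\dots,\pm l_d$ are distinct. It has unit norm in $L^2(\Pb)$. It is orthogonal to
every other monomial of degree at most $d$, as one sees by rotating the phase of each
complex variable separately. By Bessel's inequality, for any polynomial $S$ of degree at
most $d$ in the $\xi_k$,
\begin{equation}\label{eq:bessel}
\Ex|S|^2\ge\sum_{\text{simple monomials of degree }d}|\text{coefficient in }S|^2 .
\end{equation}

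The next bound is a consequence of the finite dimensional case of the change of variables
formula of \citet{Ramer1974}.

\begin{prop}\label{prop:ramer}
Let $\Omega\subset V_\R$ be open and convex. Let $v$ be $C^1$ on $\Omega$ with
$\|Dv\|_{op}\le1/2$, and zero outside $\Omega$. Then
$$
\TV(u+v(u),u)\le\Pb(u\notin\Omega)
+\Ex\,1_\Omega\big(|D^*v|+|v|_H^2+\|Dv\|_{HS}^2\big).
$$
\end{prop}

\begin{proof}
The map $u\mapsto u+v(u)$ is injective on $\Omega$ and has positive Jacobian there. Put
$\ell=\langle u,v\rangle+\frac12|v|_H^2-\log\det(I+Dv)$. For a Borel set $U$, a change of
variables gives
$$
\Pb(u\in U)\ge\Ex\big[1_\Omega\,1_U(u+v)\,e^{-\ell}\big]
\ge\Pb(u+v\in U)-\Pb(u\notin\Omega)-\Ex\,1_\Omega|\ell| .
$$
The power series of the logarithm gives
$|\log\det(I+Dv)-\operatorname{tr}Dv|\le\|Dv\|_{HS}^2$, which bounds $|\ell|$ as required.
\end{proof}

\subsection{The size of the correction relative to the prior}

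For $\beta>1$ products of $F$ with itself have a wider spectrum than $F$. We estimate the
loss frequency by frequency. Let $\nu=(\beta-1)(p+1)^{-\beta}$. Bernoulli's inequality
$(p+1)^\beta>1+p\beta$ is equivalent to
\begin{equation}\label{eq:nu}
\nu<\kappa/p .
\end{equation}

\begin{prop}\label{prop:smooth}
Let $\beta>1$. For every $u\in V$ with $|u|_H\le2K^m$, every $q\ge p$ and every $k$,
$$
|\widehat{E_q(u)}_k|\le K^{Cq}\,\max(a_k,\eps)^{1-\kappa}\,\eps^{-(q-p)\nu}.
$$
\end{prop}

\begin{proof}
Let $s=\min(\omega(k),\Lambda)$. Let $b\in\R^m$ be the nonnegative multiple of $k$ with
$\omega((p+1)b)=s$, and let $\eta=\nabla\omega(b)$. By homogeneity
$b\cdot\eta=\beta\omega(b)$, so
$$
k\cdot\eta\ge(p+1)\,b\cdot\eta=\beta(1-\kappa)s .
$$
By convexity $l\cdot\eta-\omega(l)\le b\cdot\eta-\omega(b)=\nu s$ for every $l$. The
Cauchy--Schwarz inequality then gives $\|u_\eta\|\le(2K+1)^{m/2}|u|_He^{\nu s}$. By
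(\ref{eq:shift}) and Proposition~\ref{prop:bea}(ii),
$$
|\widehat{E_q(u)}_k|\le K^{Cq}e^{(q+1)\nu s-\beta(1-\kappa)s}
=K^{Cq}e^{-(1-\kappa)s}e^{(q-p)\nu s},
$$
where we used $(p+1)\nu=(\beta-1)(1-\kappa)$. Finally $e^{-s}=\max(a_k,\eps)$.
\end{proof}

For $\beta=1$ only powers of $K$ are lost. To obtain the right power we estimate the first
terms of (\ref{eq:G}) in mean square, and use supremum bounds only for the tail.

\begin{prop}\label{prop:analytic}
Let $\beta=1$. Then $\Ex|E_p(u)|_H^2\le CK^{2p\gamma}$. Further, fix $z_0>0$ and let
$h^p=zK^{-p\gamma}$ with $0<z\le z_0$. For large $K$ the series (\ref{eq:G}) converges on an
open convex set $\Omega$ such that, as $K\to\infty$ and uniformly in $z$,
\begin{enumerate}
\item[(i)] $\Pb(u\notin\Omega)\to0$, and $1_\Omega|G-u-h^pE_p(u)|_H\to0$ in probability;
\item[(ii)] $\TV\big(u+1_\Omega(G-u),\,u\big)\le C(z+z^2)+o(1)$.
\end{enumerate}
\end{prop}

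\begin{proof}
In this proof $\eta$ ranges over $\{-\rho,\rho\}^m$. We have $k\cdot\eta\le\omega(k)$, with
equality for some $\eta$. So for $w\in V$
\begin{equation}\label{eq:norms}
|w|_H^2\le\sum_\eta\|w_\eta\|_{L^2}^2\le2^m|w|_H^2,\qquad
\|w_\eta\|\le(2K+1)^{m/2}|w|_H .
\end{equation}
Each $u_\eta(x)$ is a centred Gaussian vector with $\Ex|u_\eta(x)|^2\le m(2K+1)^m$. Let
$$
L_K=K^{m/2}\log K,\qquad \Omega=\{u\in V_\R:\ \|u_\eta\|<L_K\text{ for all }\eta\}.
$$
By (\ref{eq:grid}) and a union bound, $\Pb(u\notin\Omega)\le CK^me^{-c(\log K)^2}\to0$. Put
$\zeta=hK^{1+m/2}=z^{1/p}K^{-m/(2p)}$. For large $K$ we have $\zeta\le1$ and
$2h\lambda L_K\le K^{-m/(3p)}$. Write $G-u=v_1+v_2$, where $v_1$ collects the terms with
$q\le15p$.

\emph{The tail.} On $\Omega$, Proposition~\ref{prop:bea}(ii) and Cauchy's estimate give
$$
\|h^qE_q(u)_\eta\|\le L_K(h\lambda L_K)^q,\qquad
\|h^q(DE_q(u)w)_\eta\|\le2(2h\lambda L_K)^q\|w_\eta\| .
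$$
So the series and its derivative converge uniformly on $\Omega$. By (\ref{eq:norms}),
$|v_2|_H$ and $\|Dv_2\|_{op}$ are $O(K^{-4m})$ there. Since $|u|_H\le CL_K$ and the
dimension is $O(K^m)$, both $|D^*v_2|$ and $\|Dv_2\|_{HS}$ are $O(K^{-3m})$.

\emph{The first terms.} Consider a $q$-term with $q\le15p$, evaluated at $u_\eta$. A
subexpression with $l$ factors is a trigonometric polynomial of degree at most $lK$, and we
estimate it in $L^{(2q+2)/l}$. These exponents lie in $[2,2q+2]$. The inequalities of
H\"older, Bernstein and M.~Riesz give
$$
\|E_q(u)_\eta\|_{L^2}\le CK^q\|u_\eta\|_{L^{2q+2}}^{q+1}.
$$
Taking Gaussian moments, $\Ex|E_q(u)|_H^2\le CK^{2q+m(q+1)}$. The case $q=p$ is the first
claim of the proposition. In general,
\begin{equation}\label{eq:moments}
\big(\Ex|h^qE_q(u)|_H^2\big)^{1/2}\le Cz\,\zeta^{q-p},\qquad p\le q\le15p .
\end{equation}
Together with the tail bound this proves (i).

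The derivative of a $q$-term in a direction $w$ is a sum of expressions in which one
factor comes from $w$. We estimate the subexpressions containing that factor in $L^2$ and
the others in $L^\infty$. By (\ref{eq:norms}), on $\Omega$,
$$
\|h^qDE_q(u)\|_{op}\le C(\log K)^C(hKL_K)^q\to0 .
$$
Thus Proposition~\ref{prop:ramer} applies to $1_\Omega(G-u)$. The map $v_1$ is a polynomial
of bounded degree, so (\ref{eq:chaos}) and (\ref{eq:moments}) give $\Ex|D^*v_1|\le Cz$ and
$\Ex(|v_1|_H^2+\|Dv_1\|_{HS}^2)\le Cz^2$. This proves (ii).
\end{proof}

\section{Bayes factors and the critical step size}\label{sec:BF}

\subsection{Step sizes that no design can detect}

We prove more than a bound on the EABF, by comparing the joint laws of the field and the
data after a change of variable in the field.

\begin{prop}\label{prop:upper}
Assume one of the following.
\begin{enumerate}
\item[(a)] $\beta>1$, $T$ and $\delta>0$ are fixed, and $h^p\le\eps^{\kappa+\delta}$.
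\item[(b)] $\beta=1$, $T$ is arbitrary, and $h\le c\,(\Lambda+T)^{-\gamma}$ with $c$ small enough.
\end{enumerate}
If $\eps$ is small enough, independently of $T$ in case (b), there is a measurable map
$\mathcal R$ on vector fields with the following property. For every design, the law of
$(\mathcal RF,\by)$ under $\M_h$ is within $\alpha$ in total variation of the law of
$(F,\by)$ under $\M$. In particular $\mathrm{EABF}\le\alpha$.
\end{prop}

\begin{proof}
In both cases $h\lambda L\to0$, so Proposition~\ref{prop:traj} applies. We take
$\mathcal RF=F+v(u)$, where $v$ vanishes outside a set $\Omega$ with
$\Pb(u\notin\Omega)\to0$. We shall choose $v$ so that
\begin{align}
&\TV(u+v(u),u)\le\alpha/4+o(1),\label{eq:need1}\\
&\sup_{x,\ t\in h\N\cap[0,T]}|X^h_F(t;x)-X_{\mathcal RF}(t;x)|=o(\eps)
\quad\text{uniformly on }\mathcal G\cap\{u\in\Omega\}.\label{eq:need2}
\end{align}

In case (b) take $v=1_\Omega(G-u)$, with $\Omega$ as in Proposition~\ref{prop:analytic}.
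Part (ii) of that proposition gives (\ref{eq:need1}) when $c$ is small. For $u\in\Omega$ we
have $\mathcal RF=G+F-u$, so Proposition~\ref{prop:traj} gives (\ref{eq:need2}).

In case (a) we move only the frequencies in $J=\{k:a_k\ge\eps\}$ and leave the others to
the noise. Take $\Omega=\{u\in V_\R:|u|_H<K^m\}$, whose probability tends to 1 by Markov's
inequality, and $v=1_\Omega\Pi_J(G-u)$. By (\ref{eq:nu}), $K^Ch\eps^{-\nu}\to0$ for every
$C$, so the bounds of Proposition~\ref{prop:smooth} can be summed over $q$. On the complex
ball $|u|_H\le2K^m$ this gives
\begin{align*}
|\Pi_J(G-u)|_H&\le K^Ch^p\eps^{-\kappa}\le K^C\eps^\delta,\\
\|(G-u)-\Pi_J(G-u)\|&\le K^Ch^p\eps^{1-\kappa}\le K^C\eps^{1+\delta}.
\end{align*}
By the first bound and Cauchy's estimate, $\|Dv\|_{op}\le K^C\eps^\delta$ on $\Omega$. The
integrand in Proposition~\ref{prop:ramer} is therefore at most $K^C\eps^\delta=o(1)$, which
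gives (\ref{eq:need1}). By the second bound
$\|\mathcal RF-G\|\le\eps^2+K^C\eps^{1+\delta}$ on $\mathcal G\cap\{u\in\Omega\}$.
Gronwall's inequality and Proposition~\ref{prop:traj} give (\ref{eq:need2}).

To conclude, draw $F$ from the prior. Given $F$, draw $\by$ from $\M$, draw $\by^h$ from
$\M_h$, and draw $\by'$ from the exact model with field $\mathcal RF$. On the event in
(\ref{eq:need2}), the conditional means of $\by^h$ and $\by'$ are at Euclidean distance
$\sqrt n\,o(\eps)=o(\sigma)$. Hence
$$
\TV\big((\mathcal RF,\by^h),(\mathcal RF,\by')\big)\le\alpha_0+o(1).
$$
The data $\by'$ and $\by$ are produced from $\mathcal RF$ and $F$ by the same Markov
kernel. Also $F-u$ is independent of $u$ and is not changed by $\mathcal R$. So
$$
\TV\big((\mathcal RF,\by'),(F,\by)\big)=\TV(\mathcal RF,F)=\TV(u+v(u),u).
$$
The total is at most $\alpha/2+o(1)$.
\end{proof}

\subsection{A design that detects the solver}

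The converse requires a statistic of the data. We first recover the field that drives the
observed trajectories, and then test whether it looks like a draw from the prior.

\begin{prop}\label{prop:lower}
Fix $T>0$ and let $\eps\to0$ with $n\ge\Lambda^{m+1}$.
\begin{enumerate}
\item[(a)] If $\beta>1$, then $h^*\le\eps^{\kappa/p-o(1)}$.
\item[(b)] If $\beta=1$, then $h^*\le C\Lambda^{-\gamma}$ for small $\eps$.
\end{enumerate}
\end{prop}

\begin{proof}
Here $K\asymp\Lambda$, and the step sizes chosen below satisfy $h\lambda\to0$. Since
$1-2\alpha_0\ge(1+\alpha)/2$, it is enough to find a test between $\M$ and $\M_h$ whose two
error probabilities add up to at most $2\alpha_0+(1-\alpha)/4+o(1)$.

\medskip
\emph{Recovering the field.} Choose $\tau\in h\N\cap[c/(2K),c/K]$ with $c$ small. For
small $\eps$ this is possible and $\tau\le T$. Let
$\mathcal B=\{W\in V_\R:\|W\|\le2L\}$. By (\ref{eq:AB}) and Cauchy's estimate,
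$W\mapsto A(W)-W$ is $\frac14$-Lipschitz on $\tau\mathcal B$. Since
$X_W(\tau;x)=x+A(\tau W)(x)$, inequality (\ref{eq:grid}) gives
\begin{equation}\label{eq:stab}
\max_{x\in\Gamma}|X_W(\tau;x)-X_{W'}(\tau;x)|\ge\frac\tau4\|W-W'\|,
\qquad W,W'\in\mathcal B .
\end{equation}
The design starts a trajectory at each $x\in\Gamma$ and observes each of its coordinates
$\lfloor n/(m|\Gamma|)\rfloor$ times at time $\tau$. Any remaining observations are
ignored. The averages $\bar y(x)\in\R^m$ have Gaussian errors with standard deviation
$O(\eps K^{m/2})$. With probability tending to 1, all these errors are at most $\eps K^m$.

Let $\tilde G$ be a measurable minimizer of $\max_{x\in\Gamma}|\bar y(x)-X_W(\tau;x)|$ over
the compact set $\mathcal B$. On $\mathcal G$ both $u$ and $G$ lie in $\mathcal B$. By
Proposition~\ref{prop:traj} and (\ref{eq:stab}), outside an event of probability at most
$\alpha_0+o(1)$ in each model,
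\begin{equation}\label{eq:recover}
\|\tilde G-u\|\le C\eps K^{m+1}\ \text{ under }\M,\qquad
\|\tilde G-G\|\le C\eps K^{m+1}\ \text{ under }\M_h .
\end{equation}

\medskip
\emph{Case (a): one frequency is too large.} By (\ref{eq:nu}), every small $\delta>0$
satisfies $(\kappa-3\delta)/p>\nu+3\delta$. Fix such a $\delta$ and let
$h^p=\eps^{\kappa-3\delta}$. Consider the tuples $(l_0,\dots,l_p)$ of distinct vectors in
$(0,\infty)^m$ with
$$
\chi(l_0,\dots,l_p)\ne0,\qquad
\frac{\omega(l_0)+\dots+\omega(l_p)}{\omega(l_0+\dots+l_p)}<1-\kappa+\delta .
$$
The ratio equals $1-\kappa$ when the $l_i$ coincide, and $\chi\ne0$ on a dense set. So
these tuples form a nonempty open cone, and we fix one with integer entries. Let
$k_i=Nl_i$ and $k=k_0+\dots+k_p$, where $N$ is the least positive integer for which
$a_k\le\eps$. Then $\omega(k)/\Lambda\to1$ and $|k|_\infty=O(\Lambda^{1/\beta})=o(K)$.

In the $j$th component of $\widehat{E_p(u)}_k$, the simple monomial
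$\xi_{k_0}^{j_0}\cdots\xi_{k_p}^{j_p}$ has coefficient $\chi(k_0,\dots,k_p)\prod_ia_{k_i}$.
Its modulus is at least $\eps^{1-\kappa+\delta}$ for small $\eps$. By (\ref{eq:bessel}),
and by (\ref{eq:CW}) applied to the real or the imaginary part,
$$
h^p|\widehat{E_p(u)}_k|\ge h^p\eps^{1-\kappa+2\delta}=\eps^{1-\delta}
$$
with probability tending to 1. With probability tending to 1 we also have $|u|_H<K^m$. Then
$|\hat u_k|\le\eps K^m$, and by Proposition~\ref{prop:smooth}
$$
\sum_{q>p}h^q|\widehat{E_q(u)}_k|\le K^C\eps^{1-3\delta}\,h\eps^{-\nu}=o(\eps).
$$
Decide for $\M_h$ when the $k$th Fourier coefficient of $\tilde G$ has modulus above
$\eps^{1-\delta/2}$. By (\ref{eq:recover}) each error probability is at most
$\alpha_0+o(1)$. Thus $h^*\le\eps^{(\kappa-3\delta)/p}$ for small $\eps$, and $\delta$ was
arbitrarily small.

\medskip
\emph{Case (b): many frequencies are slightly dependent.} Let $J=\{k:a_k\ge\sqrt\eps\}$ and
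$$
w(u)=K^{-p\gamma}\,\Pi_JE_p(u),\qquad S(u)=\Ex[D^*w\mid\Pi_Ju].
$$
Then $S$ is a polynomial of degree at most $p+2$ in $\Pi_Ju$. We claim that
\begin{equation}\label{eq:S}
\Ex|w|_H^2\le C,\qquad c\le\Ex S^2\le C .
\end{equation}
The upper bounds follow from Proposition~\ref{prop:analytic} and (\ref{eq:chaos}).

For the lower bound, choose disjoint closed cubes $I_0,\dots,I_p\subset(0,\infty)^m$ with
nonempty interiors such that $\chi$ has no zero on their product. By homogeneity we may
scale them so that $|l_0+\dots+l_p|_1\le1/(2\rho)$ there. Take
$k_i\in\Lambda I_i\cap\Z^m$ and $k=k_0+\dots+k_p$. The monomial
$\xi_{-k}^j\xi_{k_0}^{j_0}\cdots\xi_{k_p}^{j_p}$ is simple, has degree $p+2$, and involves
only frequencies in $J$. Neither the conditional expectation nor the term
$\operatorname{tr}Dw$, of degree $p$, affects its coefficient. So it has the same
coefficient in $S$ as in
$$
\langle u,w\rangle=K^{-p\gamma}\sum_{l\in J}a_l^{-1}\,\xi_{-l}\cdot\widehat{E(u)}_l .
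$$
The term $l=k$ of the sum contributes $\chi(k_0,\dots,k_p)\prod_ia_{k_i}/a_k$. Because
$\beta=1$ and the $k_i$ lie in the positive orthant, $\prod_ia_{k_i}=a_k$, so this has
modulus at least $c\Lambda^p$. The only other contributions come from the terms $l=-k_i$.
They are $O(\Lambda^p)(a_k/a_{k_i})^2=O(\Lambda^pe^{-c\Lambda})$. There are at least
$c\Lambda^{m(p+1)}$ such monomials, so (\ref{eq:bessel}) gives
$$
\Ex S^2\ge cK^{-2p\gamma}\Lambda^{2p+m(p+1)}\ge c .
$$
This proves (\ref{eq:S}).

The function $g(z)=\Ex S(u+zw(u))$ is a polynomial of degree at most $p+2$. By
(\ref{eq:chaos}),
$$
g'(0)=\Ex\langle\nabla S,w\rangle=\Ex[S\,D^*w]=\Ex S^2\ge c .
$$
Let $z_0\ge1$ be a constant, to be chosen. On polynomials of degree at most $p+2$, the
derivative at 0 is bounded by a constant times the maximum modulus on $[\frac12,1]$.
Applying this to $s\mapsto g(z_0s)$ we find $z\in[z_0/2,z_0]$ with $|g(z)|\ge cz_0$. The
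polynomial $S(u+zw(u))$ has degree at most $d=(p+1)(p+2)$, and its $L^2$ norm is at least
$|g(z)|$. By (\ref{eq:CW}) and Chebyshev's inequality,
\begin{equation}\label{eq:test}
\Pb\big(|S(u+zw)|\le2\sqrt{z_0}\big)+\Pb\big(|S(u)|\ge\tfrac12\sqrt{z_0}\big)
\le Cz_0^{-1/(2d)} .
\end{equation}
Fix $z_0$ so that the right side is at most $(1-\alpha)/4$, and let $h^p=zK^{-p\gamma}$.

It remains to replace $u$ and $u+zw$ by $\tilde G$. By Parseval's identity,
$|\Pi_JW|_H\le\eps^{-1/2}\|W\|$ for $W\in V$. So on the event (\ref{eq:recover}) we have
$|\Pi_J(\tilde G-u)|_H\to0$ under $\M$. Under $\M_h$, Proposition~\ref{prop:analytic}(i)
gives $|\Pi_J(\tilde G-u)-zw|_H\to0$ in probability on that event. For $|b|_H,|b'|_H\le R$,
Taylor's formula at $u$ gives
$$
|S(u+b)-S(u+b')|\le|b-b'|_H\sum_{l=1}^{p+2}R^{l-1}\|D^lS(u)\|_{HS}.
$$
By (\ref{eq:chaos}) and (\ref{eq:S}), $|w|_H$ and all the $\|D^lS(u)\|_{HS}$ are bounded in
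probability. Hence, on the event (\ref{eq:recover}), $S(\tilde G)-S(u)\to0$ in probability
under $\M$, and $S(\tilde G)-S(u+zw)\to0$ in probability under $\M_h$. By (\ref{eq:test}),
the test that decides for $\M_h$ when $|S(\tilde G)|>\sqrt{z_0}$ has the required error
probabilities. Thus $h^*\le z_0^{1/p}K^{-\gamma}$.
\end{proof}

\subsection{The threshold and its consequences}

\begin{thm}\label{thm:main}
Let the prior be (\ref{eq:prior}), let Assumption~\ref{assum} hold, and fix
$\alpha\in(0,1)$ and $T>0$. Let $\eps=\sigma/\sqrt n\to0$ with $n\ge(\log1/\eps)^{m+1}$;
for example, let $n\to\infty$ with $\sigma$ fixed. Then
$$
h^*=\eps^{\frac{1-(p+1)^{1-\beta}}{p}+o(1)}\quad\text{if }\beta>1,\qquad\quad
h^*\asymp\Big(\log\frac1\eps\Big)^{-1-\frac{m(p+1)}{2p}}\quad\text{if }\beta=1 .
$$
For $\beta=1$ there are moreover $c,\eps_0>0$ such that
$h^*\ge c\,(\log(1/\eps)+T)^{-\gamma}$ for all $\eps\le\eps_0$, all $n$ and all $T$.
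\end{thm}

\begin{proof}
The lower bounds are Proposition~\ref{prop:upper} and the upper bounds are
Proposition~\ref{prop:lower}.
\end{proof}

\begin{coro}\label{coro}
Under the conditions of Proposition~\ref{prop:upper}, and for every design, each of the
following distances has expectation at most $2\alpha$ when the data are drawn from $\M$.
\begin{enumerate}
\item[(i)] The total variation distance between the exact posterior of $F$ and the image
under $\mathcal R$ of the numerical posterior.
\item[(ii)] For any $n'<n$, the total variation distance between the exact and the
numerical predictive distributions of $(y_{n'+1},\dots,y_n)$ given $(y_1,\dots,y_{n'})$.
\end{enumerate}
\end{coro}

\begin{proof}
Let $P$ and $P'$ be two laws of a pair $(U,Y)$, with marginals $P_Y$ and $P'_Y$. Comparing
both with the law $P'(dU\mid Y)P_Y(dY)$ gives
$$
\int\TV\big(P(\cdot\mid Y),P'(\cdot\mid Y)\big)\,dP_Y\le\TV(P,P')+\TV(P_Y,P'_Y)\le2\TV(P,P').
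$$
For (i) apply this to the two joint laws in Proposition~\ref{prop:upper}. For (ii) apply
it to $P_\bY$ and $P^h_\bY$.
\end{proof}

Some comments on these results are in order.

\medskip
$\bullet$ The exponent $\kappa/p$ is always smaller than the exponent $1/p$ of
(\ref{eq:rule}), and tends to it as $\beta\to\infty$. For each of these priors the global
error may thus exceed $\eps$ by a negative power of $\eps$. The smoother the prior, the
finer the solver must be.

\medskip
$\bullet$ For $\beta=1$ the horizon enters polynomially, and no stability of the dynamics
is assumed. The proof never compares $X_F^h$ with $X_F$. The factor $e^{CT}$ of Gronwall's
inequality only multiplies a remainder of size $e^{-rK}$.

\medskip
$\bullet$ Predictions need no correction, provided they are computed with the same solver
and step size as the fit. Inference on the field itself goes through $\mathcal R$, which
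does not depend on the data and can be applied to stored posterior draws. We make no claim
for the uncorrected posterior of $F$. A bias of order $h^p$ is to be expected there, as
\citet{Zhu2022} found for point estimates.

\begin{Rem}
A power of $\Lambda+T$ also suffices for $0<\beta<1$. Then $\omega$ is subadditive, so
$\|u\|_{(s)}=\sum_k|\hat u_k|e^{s\omega(k)}$ is a Banach algebra norm for each $s>0$. In it
Bernstein's inequality holds and $\Pi$ has norm 1. The proof of Proposition~\ref{prop:bea}
gives $\|E_q(u)\|_{(s)}\le\lambda^q\|u\|_{(s)}^{q+1}$. On the event
$\|F\|_{(1/2)}\le L$ it gives $\|\Delta\|_{(1/2)}\le6hL$, and so
$\|\Delta\|\le6hLe^{-rK^\beta}$. Thus Proposition~\ref{prop:traj} holds with
$K\asymp(\Lambda+T)^{1/\beta}$. Since $|u|_H\le\|u\|_{(1)}\le(2K+1)^{m/2}|u|_H$, we have
$|G-u|_H\le K^Ch^p$ on the complex ball $|u|_H\le2K^m$ once $h\le K^{-C}$. Cauchy's
estimate and Proposition~\ref{prop:ramer} give (\ref{eq:need1}) for $v=G-u$ on
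$\{|u|_H<K^m\}$ when $h\le K^{-C'}$, and (\ref{eq:need2}) follows as in case (b). Hence
$h^*\ge(\Lambda+T)^{-C}$ for small $\eps$. We have not determined the best power in this
range.
\end{Rem}

\section{Examples}\label{sec:examples}

The mechanism is visible for the Euler scheme and a scalar equation, where $E(F)=-FF'/2$.
In units of its prior standard deviation, the $k$th Fourier coefficient of the field is
moved to first order by
\begin{equation}\label{eq:euler}
\frac{h\,\widehat{E(F)}_k}{a_k}
=-\frac{\ii hk}4\sum_{l\in\Z}\frac{a_la_{k-l}}{a_k}\,\xi_l\,\xi_{k-l}.
\end{equation}
Roughly speaking, the data resolve the frequencies with $a_k\ge\eps$.

\subsection{The squared exponential kernel}

For $\beta=2$ each component of $F$ has covariance proportional to the periodization of
$\exp(-|x-x'|^2/(8\rho))$. The sum in (\ref{eq:euler}) is dominated by $l\approx k/2$,
where the weight is about $a_k^{-1/2}$. At the last resolved frequency the shift is about
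$h\eps^{-1/2}$, up to logarithms, so the solver becomes visible at $h\approx\sqrt\eps$. For
every $p$ and $m$, Theorem~\ref{thm:main} gives $h^*=\eps^{1/(p+1)+o(1)}$. With this prior
it is the local error $h^{p+1}$ that should be compared with $\sigma/\sqrt n$.

\subsection{The Cauchy kernel}

For $\beta=1$ and $m=1$ the covariance is the periodization of
$4\rho/(4\rho^2+(x-x')^2)$, a rational quadratic kernel. In higher dimension it is a
product of such kernels. For $k>0$ the weights in (\ref{eq:euler}) equal 1 when
$0\le l\le k$ and decay geometrically outside that range. The shift thus has variance of
order $h^2k^3$. Summing over $|k|\le\Lambda/\rho$ gives $h^2\Lambda^4$, in agreement with
$h^*\asymp\Lambda^{-2}$. Table~\ref{tab} compares the thresholds for two standard solvers.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Solver & Rule (\ref{eq:rule}) & Squared exponential & Cauchy\\
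\hline
Euler & $n^{1/2}$ & $n^{1/4+o(1)}$ & $(\log n)^{1+m}$\\
Classical Runge--Kutta & $n^{1/8}$ & $n^{1/10+o(1)}$ & $(\log n)^{1+5m/8}$\\
\hline
\end{tabular}
\caption{\label{tab}Order of the number of steps per unit time as $n\to\infty$, with
$\sigma$ and $T$ fixed. The last two columns give $1/h^*$.}
\end{table}

\section{Discussion}\label{sec:discussion}

\citet{CCD2016} argued that the error of a solver should be weighed against the noise.
When the vector field is unknown it should also be weighed against the prior, and
Theorem~\ref{thm:main} says by how much. Two conclusions stand out.

\medskip
First, the Bayes factor can justify step sizes that no bound on the forward error would
justify. With the Cauchy kernel the numerical trajectories may be wrong by an amount of
order $h^p$, a negative power of $\log n$, while the data have precision $n^{-1/2}$. The
two models nevertheless make almost the same predictions. Secondly, the tolerance depends
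strongly on the covariance. The squared exponential and Cauchy kernels both give analytic
fields, yet one requires a power of $n$ steps and the other a power of $\log n$.

\medskip
The results have limits. They are asymptotic and the constants are not explicit, so they do
not predict CPU savings at a given sample size. Like all bounds on the EABF, they average
over data drawn from the model. The threshold is sharp over all designs, and the design
that attains it observes many short trajectories. A poorer design may tolerate a larger
step, and we have not shown that the dependence on $T$ is optimal. Finally, the proofs use
a periodic autonomous field, a constant step and observations on the solver grid. An
adaptive solver has no single modified field, and whether a prior can absorb its error
remains open. So does the threshold for priors of finite smoothness, such as the Mat\'ern
family.

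\end{document}
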